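# The Entire Regularization Path of Sparse Nonconvex Learning Problems in Logarithmically Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the path $\lambda\mapsto\widehat\beta_\lambda$ of sparse local solutions of a penalized $M$-estimation problem whose loss and penalty may both be nonconvex. Wang, Liu and Zhang (2014) compute coarse solutions at $N\asymp\log(\lambda_0/\lambda_{\rm tgt})$ values of $\lambda$, and one $\epsilon$-accurate solution, in $O(\kappa N\log(\kappa s)+\kappa\log(\lambda_{\rm tgt}/\epsilon))$ passes over the data. Here $s$ is the sparsity and $\kappa$ is a sparse condition number. Under weaker assumptions, we determine the exact solution for all $\lambda\in[\lambda_{\rm tgt},\lambda_0]$ simultaneously in $O(\sqrt\kappa N\log(\kappa sN))$ passes. After these passes, any point of the SCAD, MCP or Lasso path is available to any precision from a strongly convex program in $O(\kappa s)$ variables. If the sparse eigenvalue condition holds at a level $N$ times larger, the count falls to $O(\sqrt\kappa\log(\kappa s\lambda_0/\lambda_{\rm tgt}))$, and we prove a matching lower bound that applies even to a single solution. Our method is randomized. We show that deterministic methods need $\Omega(s^{1/3})$ passes.

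## 1. Introduction

We are concerned with estimators defined as local solutions of

$$\min_{\beta\in\Omega}\ \phi_\lambda(\beta),\qquad \phi_\lambda=\mathcal L+\mathcal P_\lambda,\qquad \Omega\subseteq\mathbb R^d. \tag{1.1}$$

The penalty $\mathcal P_\lambda$ may be the $\ell_1$ penalty, SCAD (Fan and Li, 2001) or MCP (Zhang, 2010), and the loss $\mathcal L$ need not be convex. Since $\lambda$ is chosen from the data, one wants the solution $\widehat\beta_\lambda$ on a whole interval $[\lambda_{\rm tgt},\lambda_0]$. When $d$ is large, the expensive operation is a *pass*, that is, a matrix–vector product involving all $d$ variables.

Wang, Liu and Zhang (2014), hereafter WLZ, analyzed a path following method for (1.1). They assume bounds on the sparse eigenvalues at a level of order $\kappa^2s$. Their main result, Theorem 4.5, bounds the number of proximal-gradient iterations, each requiring a pass, by

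$$O\big(\kappa N\log(2\kappa s)+\kappa\log(\lambda_{\rm tgt}/\epsilon)\big). \tag{1.2}$$

The output consists of $N$ points. The last has precision $\epsilon$, and the others satisfy the optimality conditions to within $\lambda/4$. The guarantees of Xiao and Zhang (2013), Loh and Wainwright (2015) and Zhao, Liu and Zhang (2018) also concern one value of $\lambda$ or a finite grid. For the Lasso at a target value, Lin and Xiao (2015) reduced the factor $\kappa$ to $\sqrt\kappa$, up to logarithms.

The known guarantees for the whole interval are much weaker. Exact homotopy methods (Efron et al., 2004; Zhang, 2010) make a pass at every knot of the path. There is typically at least one knot per active variable, and there can be exponentially many (Mairal and Yu, 2012). Li and Singer (2018) bound their number by a polynomial in $n$ and $d$ after perturbing the design. Approximate methods use grids of size polynomial in $1/\epsilon$ (Mairal and Yu, 2012; Ndiaye et al., 2019).

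We show that the whole interval can be handled exactly in logarithmically many passes. Our contributions are as follows.

- **Upper bound.** Suppose the sparse eigenvalue bounds hold at a level $m\ge280\kappa s$. For SCAD, MCP and the Lasso, our algorithm makes
$$O\Big(\sqrt\kappa\Big[N+\Big(1+\frac{N\kappa s}{m}\Big)\log\frac{2\kappa sN}{\delta}\Big]\Big)$$
passes. With probability $1-\delta$ it reduces the exact path to $N$ strongly convex parametric programs in $O(\kappa s)$ variables. Relative to (1.2), the grid becomes a continuum, $\epsilon$ disappears from the pass count, and $\kappa$ becomes $\sqrt\kappa$. A version of the bound covers every loss and penalty treated by WLZ.
- **Lower bounds.** Randomized algorithms need $\Omega(\sqrt\kappa\log(s\lambda_0/\lambda_{\rm tgt}))$ passes to find the support at $\lambda_{\rm tgt}$ alone. Thus, when $m\ge N\kappa s$, the entire path has the same worst-case pass complexity as its endpoint. Deterministic algorithms need $\Omega(s^{1/3})$ passes for the path, even when $\kappa=18$.

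Two facts drive the upper bound. First, the path has small energy. As a result, one randomly signed sum of gradient increments exposes, with constant probability, any given variable that violates optimality anywhere on a long stretch of the path. Second, a working set that collects each violator with constant probability halves the expected objective gap in $O(\sqrt\kappa)$ rounds.

In §2 we describe the problems, and in §3 the method. The results are stated in §4 and proved in §5. In §6 we discuss related techniques and limitations.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[d]=\{1,\dots,d\}$. For $U\subseteq[d]$, the vector $\beta_U$ is $\beta$ with its entries outside $U$ set to zero, and $\Omega_U=\{\beta\in\Omega:\operatorname{supp}\beta\subseteq U\}$. The symbol $\widetilde O$ hides powers of $\log(2\kappa sN/\delta)$.

## 2. Nonconvex Sparse Learning Problems

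### 2.1. Penalties

Let $\mathcal P_\lambda(\beta)=\sum_jp_\lambda(\beta_j)$, where $p_\lambda(x)=\lambda|x|+q_\lambda(x)$. We impose the regularity conditions of WLZ. The function $q_\lambda$ is even with $q_\lambda(0)=q'_\lambda(0)=0$, its derivative is nonincreasing and $\zeta$-Lipschitz, and

$$|q'_\lambda(x)|\le\lambda,\qquad |q'_\lambda(x)-q'_{\lambda'}(x)|\le|\lambda-\lambda'|. \tag{2.1}$$

Hence $p_\lambda$ is nonnegative and $\lambda$-Lipschitz, and $p_\lambda-p_{\lambda'}$ is $2|\lambda-\lambda'|$-Lipschitz.

We call the penalty a *scale family* if $q_\lambda(x)=\lambda^2q_1(x/\lambda)$. SCAD, MCP and the $\ell_1$ penalty are scale families. For such a penalty and $\lambda'<\lambda$,

$$|q'_\lambda(x)-q'_{\lambda'}(x)|\le(\lambda-\lambda')\,\zeta|x|/\lambda. \tag{2.2}$$

Indeed, the difference equals $(\lambda-\lambda')q_1'(x/\lambda)+\lambda'\{q_1'(x/\lambda)-q_1'(x/\lambda')\}$. These two terms have opposite signs, and each obeys the bound.

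Put $\mathcal Q_\lambda(\beta)=\sum_jq_\lambda(\beta_j)$ and $\widetilde{\mathcal L}_\lambda=\mathcal L+\mathcal Q_\lambda$, so that $\phi_\lambda=\widetilde{\mathcal L}_\lambda+\lambda\|\cdot\|_1$.

### 2.2. Loss functions

Let $X\in\mathbb R^{n\times d}$ be the design matrix. We consider two types of loss.

- *Quadratic loss.* Here $\mathcal L(\beta)=\frac12\beta^TH\beta-b^T\beta$ and $\Omega=\mathbb R^d$, with $H$ symmetric and possibly indefinite. This includes least squares, where $H=X^TX/n$, and the nonconvex elliptical design loss of WLZ. We set $R=\infty$.
- *Logistic loss.* Here $\mathcal L(\beta)=n^{-1}\sum_i\{\log(1+e^{x_i^T\beta})-y_ix_i^T\beta\}$ and $\Omega=\{\beta:\|\beta\|\le R\}$.

A pass is one multiplication of a vector by $X^T$, or by $H$ for the elliptical loss. One pass evaluates a gradient at a sparse point. It also evaluates any linear combination of differences of such gradients, because the residuals can be combined before the multiplication.

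## 3. Randomized Path Following Method

### 3.1. Restricted problems

A point $\beta\in\Omega_U$ is *stationary on $U$* if

$$\langle\nabla\widetilde{\mathcal L}_\lambda(\beta),\gamma-\beta\rangle+\lambda\|\gamma\|_1-\lambda\|\beta\|_1\ge0\quad\text{for all }\gamma\in\Omega_U. \tag{3.1}$$

An *exact local solution* is a point that is stationary on $[d]$. Condition (3.1) says that $\beta$ is a fixed point of the proximal-gradient map

$$\mathcal T^U_\lambda(\beta)=\operatorname*{argmin}_{\gamma\in\Omega_U}\Big\{\widetilde{\mathcal L}_\lambda(\beta)+\langle\nabla\widetilde{\mathcal L}_\lambda(\beta),\gamma-\beta\rangle+\frac{\rho_+}2\|\gamma-\beta\|^2+\lambda\|\gamma\|_1\Big\}. \tag{3.2}$$

We have $\mathcal T^U_\lambda(\beta)=\vartheta z$, where $z$ is $(\beta-\nabla\widetilde{\mathcal L}_\lambda(\beta)/\rho_+)_U$ soft-thresholded at $\lambda/\rho_+$, and $\vartheta=\min\{1,R/\|z\|\}$; see WLZ, (3.10)–(3.12). Evaluating this map involves only the variables in $U$.

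### 3.2. The algorithm

The inputs are $\lambda_{\rm tgt}<\lambda_0:=\|\nabla\mathcal L(0)\|_\infty$, a failure probability $\delta\in(0,1)$, and the quantities $s,m,\rho_+,\kappa,\chi,\bar s$ of §4.1. Set

$$\theta=\frac1{2500\chi},\qquad N=\Big\lceil\frac1\theta\log\frac{\lambda_0}{\lambda_{\rm tgt}}\Big\rceil,\qquad \lambda_t=\lambda_0\Big(\frac{\lambda_{\rm tgt}}{\lambda_0}\Big)^{t/N}.$$

Stage $t\in\{0,\dots,N-1\}$ is the interval $I_t=[\lambda_{t+1},\lambda_t]$, whose length is at most $\theta\lambda_t$. We place on it an equally spaced grid $\lambda_t=\lambda_{t,0}>\dots>\lambda_{t,G}=\lambda_{t+1}$, with $G=\lceil\kappa^{3/2}\sqrt s\rceil$. Define weights $c_0=1$ and $c_1=\dots=c_G=\sqrt G$, and put

$$B=\min\Big\{N,\Big\lfloor\frac m{280\bar s}\Big\rfloor\Big\},\qquad M=\lceil100B\bar s\rceil,\qquad J=\lceil128\sqrt\kappa\rceil,\qquad\epsilon_0=\frac\theta{NG^{3/2}},$$

$$K_1=J\Big\lceil\log_2\frac4\theta\Big\rceil,\qquad K_2=J\Big\lceil\log_2\frac{6400\kappa^2sNG}\delta\Big\rceil,\qquad K_3=\Big\lceil8\log\frac{200N\bar s}\delta\Big\rceil.$$

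Let $\operatorname{Solve}(U,\lambda,\beta)$ be the result of applying $\mathcal T^U_\lambda$ to $\beta$ a total of $\lceil4\kappa\log(4\kappa^2s/\epsilon_0^2)\rceil$ times. Define the *score* $a_j(\beta)=|\nabla_j\mathcal L(\beta)|+\zeta|\beta_j|$.

**Algorithm 1.**

*Phase I: one anchor per stage.* Set $\bar\beta_0=0$. For $t=1,\dots,N-1$:

1. Set $U=\operatorname{supp}\bar\beta_{t-1}$.
2. Repeat $K_1$ times: compute $\widetilde\beta=\operatorname{Solve}(U,\lambda_t,\bar\beta_{t-1})$, and add to $U$ every $j$ with $|\nabla_j\mathcal L(\widetilde\beta)|\ge\lambda_t/2$.
3. Set $\bar\beta_t=\operatorname{Solve}(U,\lambda_t,\bar\beta_{t-1})$.

For every stage put $W_t=\operatorname{supp}\bar\beta_t\cup\{j:|\nabla_j\mathcal L(\bar\beta_t)|\ge\lambda_t/2\}$.

*Phase II: random probes.* Split the stages into $\lceil N/B\rceil$ blocks of at most $B$ stages. For each block $\mathcal B$:

4. Set $U=\bigcup_{t\in\mathcal B}W_t$. For the current $U$, always let $\widetilde\beta_{t,-1}=\bar\beta_t$ and $\widetilde\beta_{t,i}=\operatorname{Solve}(U,\lambda_{t,i},\bar\beta_t)$, $0\le i\le G$.
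5. Repeat $K_2+K_3$ times: draw fresh independent uniform signs $\sigma_{t,i}$, compute in one pass
$$\widetilde Z=\sum_{t\in\mathcal B}\sum_{i=0}^G\frac{\sigma_{t,i}c_i}{\lambda_t}\big\{\nabla\mathcal L(\widetilde\beta_{t,i})-\nabla\mathcal L(\widetilde\beta_{t,i-1})\big\}, \tag{3.3}$$
and add to $U$ the $\min\{M,d\}$ indices with the largest $|\widetilde Z_j|$.
6. For $t\in\mathcal B$, output $V_t=\{j\in U:\max_{0\le i\le G}a_j(\widetilde\beta_{t,i})\ge0.8\lambda_t\}$.

## 4. Theoretical Results

### 4.1. Assumptions

**Assumption 4.1.** There is a $\beta^*\in\Omega$, with support $S$ of size at most $s$ (where $s\ge1$), such that $\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda_{\rm tgt}/8$.

**Assumption 4.2.** There are $\rho_+\ge\rho_->\zeta$ such that

$$\rho_-\|v\|^2\le v^T\nabla^2\mathcal L(\beta)v\le\rho_+\|v\|^2\qquad\text{whenever }\beta\in\Omega,\ \|v\|_0\le m.$$

Put $\mu=\rho_--\zeta$, $\kappa=\rho_+/\mu$ and $\chi=\rho_-/\mu$. Let $\bar s=\kappa s$ for a scale family and $\bar s=\kappa^2s$ otherwise. We require $m\ge280\bar s$. The case $m>d$ is allowed.

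Assumption 4.1 is condition (4.1) of WLZ. Their Assumption 4.4 implies our Assumption 4.2, since it requires $m>(288\kappa^2+500\kappa)s$. Their $\kappa$ equals ours, because boundedness of $q'_\lambda$ forces their parameter $\zeta_+$ to vanish. Their condition (4.3) makes $\chi$ a constant. Unspecified constants in our upper bounds depend only on $\chi$.

Lemma 5.2 shows that for each $\lambda\ge\lambda_{\rm tgt}$ there is exactly one exact local solution with at most $m/2$ nonzero entries outside $S$. We denote it by $\widehat\beta_\lambda$. Under the assumptions of WLZ, it is the solution to which their method converges.

### 4.2. Main Theorems

#### 4.2.1. Computational Theory

We measure precision by the criterion of WLZ for the full $d$-dimensional problem,

$$\omega_\lambda(\beta)=\min_{\xi\in\partial\|\beta\|_1}\ \sup_{\gamma\in\Omega\setminus\{\beta\}}\frac{\langle\beta-\gamma,\nabla\widetilde{\mathcal L}_\lambda(\beta)+\lambda\xi\rangle}{\|\beta-\gamma\|_1}.$$

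**Theorem 4.3 (The entire path).** Under Assumptions 4.1 and 4.2, Algorithm 1 returns sets with $|V_t|\le92\bar s$ and has the following properties.

1. **Cost.** The number of passes is at most
$$C\sqrt\kappa\Big[N+\Big(1+\frac{N\bar s}m\Big)\log\frac{2\kappa sN}\delta\Big]. \tag{4.1}$$
Apart from the passes and scanning their results, the work does not grow with $d$. For least squares and logistic loss, it uses $\widetilde O(\sqrt\kappa N\bar s)$ columns of $X$ and $\widetilde O(n\kappa^{7/2}s^{1/2}\bar sN^2)$ arithmetic operations.
2. **Exactness.** With probability at least $1-\delta$, simultaneously for all $t$ and all $\lambda\in I_t$,
$$\widehat\beta_\lambda=\operatorname*{argmin}_{\beta\in\Omega_{V_t}}\phi_\lambda(\beta). \tag{4.2}$$
This program is $\mu$-strongly convex.
3. **Arbitrary precision without further passes.** On the same event, let $\lambda\in I_t$ and $\epsilon>0$ be arbitrary. Then $C\sqrt\kappa\log(2+\kappa\sqrt s\,\lambda/\epsilon)$ proximal steps on the variables in $V_t$ produce $\widetilde\beta$ with $\rho_+\|\widetilde\beta-\widehat\beta_\lambda\|\le\epsilon$ and $\omega_\lambda(\widetilde\beta)\le\epsilon$.

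The probability refers only to the signs in (3.3). The data are fixed.

For the lower bounds we take least squares loss. An algorithm is given $y$ and the parameters of the problem. It may make passes $u\mapsto X^Tu$ with arbitrary adaptively chosen $u$, read up to $\sqrt d$ columns of $X$, and compute without limit. It *locates* a set of variables if it reads all their columns. For large $d$, Algorithm 1 fits this model and, with probability $1-\delta$, locates $\bigcup_\lambda\operatorname{supp}\widehat\beta_\lambda$.

**Theorem 4.4 (Randomized lower bound).** Let $\kappa\ge64$, $r\ge8$, $rs\ge\kappa^4$ and $s\ge\max\{2\kappa,\sqrt\kappa\log(rs)\}$. Take $\rho_+=4$, $\rho_-=8/\kappa$ and any penalty with $\zeta=4/\kappa$. For all large $d$ there is a distribution on instances that satisfy Assumptions 4.1 and 4.2, with $m$ arbitrarily large and $\lambda_0/\lambda_{\rm tgt}\le r$, such that the following holds. Every randomized algorithm making fewer than $\frac1{32}\sqrt\kappa\log(rs)$ passes locates $\operatorname{supp}\widehat\beta_{\lambda_{\rm tgt}}$ with probability at most $1/10$.

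In this range, for fixed $\delta$ and $m\ge N\bar s$, the bound (4.1) is $O(\sqrt\kappa\log(rs))$. It is therefore optimal up to a constant factor.

**Theorem 4.5 (Deterministic lower bound).** Take $\rho_+=9/4$, $\rho_-=1/4$, $\zeta=1/8$, $\lambda_0=2$, $\lambda_{\rm tgt}=1$, $d\ge4s$, and the $\ell_1$, SCAD or MCP penalty. Suppose a deterministic algorithm locates $\bigcup_{\lambda\in[1,2]}\operatorname{supp}\widehat\beta_\lambda$ on every instance satisfying Assumptions 4.1 and 4.2. Then on some such instance it makes at least $s^{1/3}/64-1$ passes.

On these instances Algorithm 1 makes $O(\log(2s/\delta))$ passes.

#### 4.2.2. Statistical Theory

The oracle properties in Theorems 4.8 and 4.10 of WLZ persist along the whole path under our assumptions.

**Proposition 4.6.** Under Assumptions 4.1 and 4.2, let $\lambda\ge\lambda_{\rm tgt}$, and suppose that $p_\lambda'(x)=0$ for $|x|\ge\nu>0$. With $S_1=\{j:|\beta_j^*|\ge\nu\}$,

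$$\|\widehat\beta_\lambda-\beta^*\|\le\mu^{-1}\Big(\|(\nabla\mathcal L(\beta^*))_{S_1}\|+\tfrac98\lambda\sqrt{|S\setminus S_1|}\Big).$$

Let $\widehat\beta_{\rm O}$ minimize $\mathcal L$ over $\Omega_S$. If $\min_{j\in S}|(\widehat\beta_{\rm O})_j|\ge\nu$ and $\|(\nabla\mathcal L(\widehat\beta_{\rm O}))_{S^c}\|_\infty\le\lambda$, then $\widehat\beta_\lambda=\widehat\beta_{\rm O}$.

## 5. Proof of Main Results

Lemmas 5.1 and 5.2 show that the restricted problems are well posed. Lemma 5.3 analyzes growing working sets. Lemmas 5.4 and 5.5 show that one probe serves a whole block of stages. Throughout, $\lambda\ge\lambda_{\rm tgt}$.

### 5.1. Restricted solutions

Let $D(\gamma,\beta)=\mathcal L(\gamma)-\mathcal L(\beta)-\langle\nabla\mathcal L(\beta),\gamma-\beta\rangle$, and define $\widetilde D_\lambda$ in the same way from $\widetilde{\mathcal L}_\lambda$. We have $D-\frac\zeta2\|\gamma-\beta\|^2\le\widetilde D_\lambda\le D$. Hence, for $\beta,\gamma\in\Omega$ with $\|\gamma-\beta\|_0\le m$,

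$$\frac\mu2\|\gamma-\beta\|^2\le\frac{D(\gamma,\beta)}\chi\le\widetilde D_\lambda(\gamma,\beta)\le D(\gamma,\beta)\le\frac{\rho_+}2\|\gamma-\beta\|^2. \tag{5.1}$$

If moreover $\|\gamma-\beta\|_0+|T|\le m$, then

$$\|(\nabla\mathcal L(\gamma)-\nabla\mathcal L(\beta))_T\|^2\le2\rho_+D(\gamma,\beta)\le\rho_+^2\|\gamma-\beta\|^2. \tag{5.2}$$

To see this, let $w$ be the vector on the left. Then $0\le D(\gamma-w/\rho_+,\beta)\le D(\gamma,\beta)-\|w\|^2/(2\rho_+)$. For logistic loss these inequalities remain valid outside $\Omega$, since $0\preceq\nabla^2\mathcal L\preceq\nabla^2\mathcal L(0)$ everywhere.

Define

$$\mathcal G_\lambda=\big\{\beta\in\Omega:\ \|\beta_{S^c}\|_0\le80\kappa s,\ \ \phi_\lambda(\beta)\le\phi_\lambda(\beta^*)+\lambda^2s/\mu\big\}.$$

Members of these sets have at most $81\kappa s$ nonzero entries, and any two differ in at most $161\kappa s$ entries. So (5.1) applies to any two of them, as does (5.2) with $|T|\le100\bar s$. In particular, $|a_j(\beta)-a_j(\gamma)|\le2\rho_+\|\beta-\gamma\|$ for any two of them.

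**Lemma 5.1.** Let $\beta\in\mathcal G_\lambda$ and $h=\beta-\beta^*$.

(a) We have $\|h\|\le3\lambda\sqrt s/\mu$, $\|\beta_{S^c}\|_1\le2\lambda s/\mu$, $\|h\|_1\le5\lambda s/\mu$ and $\phi_\lambda(\beta)\ge\phi_\lambda(\beta^*)-\lambda^2s/\mu$.

(b) At most $72\kappa s$ indices satisfy $|\nabla_j\mathcal L(\beta)|\ge\lambda/2$.

(c) If $\beta\in\Omega_U$, then $\beta^+=\mathcal T_\lambda^U(\beta)$ lies in $\mathcal G_\lambda$, and $\phi_\lambda(\beta^+)\le\phi_\lambda(\beta)-\frac{\rho_+}2\|\beta^+-\beta\|^2$.

(d) If $\phi_\lambda(\beta)\le\phi_\lambda(\beta^*)+\theta\lambda^2s/\mu$, then $\beta\in\mathcal G_{\lambda'}$ for all $\lambda'\in[(1-\theta)\lambda,\lambda]$.

*Proof.* Convexity of the absolute value and Assumption 4.1 give

$$\langle\nabla\widetilde{\mathcal L}_\lambda(\beta^*),h\rangle+\lambda\|\beta\|_1-\lambda\|\beta^*\|_1\ge\sum_{j\in S}\{\nabla_j\mathcal L(\beta^*)+p_\lambda'(\beta_j^*)\}h_j+\tfrac78\lambda\|\beta_{S^c}\|_1. \tag{5.3}$$

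Write $\|h\|=x\lambda\sqrt s/\mu$ and $\|\beta_{S^c}\|_1=y\lambda s/\mu$. By (5.1) and (5.3),

$$\tfrac12x^2-\tfrac98x+\tfrac78y\le\frac{\mu}{\lambda^2s}\{\phi_\lambda(\beta)-\phi_\lambda(\beta^*)\}\le1.$$

Thus $x\le3$. Since $\frac12x^2-\frac98x\ge-\frac{81}{128}$, we also get $y\le2$ and the lower bound on $\phi_\lambda$. This proves (a).

Next,

$$D(\beta,\beta^*)\le\lambda^2s/\mu+\lambda\|h_S\|_1+\tfrac18\lambda\|h\|_1\le5\lambda^2s/\mu.$$

Each index in (b) has $|\nabla_j\mathcal L(\beta)-\nabla_j\mathcal L(\beta^*)|\ge3\lambda/8$. A set of $\lfloor72\kappa s\rfloor+1$ such indices would contradict (5.2), because $72\cdot9/64>10$.

For (c), $\beta_j^+\ne0$ implies $2\rho_+|\beta_j|+|\nabla_j\mathcal L(\beta)|>\lambda$. So either $j$ is counted in (b), or $|\beta_j|>\lambda/(4\rho_+)$. By (a), at most $8\kappa s$ indices outside $S$ are of the second kind. Thus $\|\beta^+_{S^c}\|_0\le80\kappa s$. By (5.1), $\phi_\lambda(\beta^+)$ is then at most the minimum in (3.2). The objective in (3.2) is $\rho_+$-strongly convex and equals $\phi_\lambda(\beta)$ at $\beta$, which gives the descent inequality.

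For (d), we have $\phi_{\lambda'}(\beta)-\phi_{\lambda'}(\beta^*)\le\theta\lambda^2s/\mu+2\theta\lambda\|h\|_1\le11\theta\lambda^2s/\mu\le\lambda'^2s/\mu$. ∎

Call $U$ *admissible at $\lambda$* if $\mathcal G_\lambda\cap\Omega_U\neq\emptyset$. An admissible set need not contain $S$, and it may have more than $m$ elements.

**Lemma 5.2.** If $U$ is admissible at $\lambda$, then $\phi_\lambda$ has a unique minimizer $\beta_\lambda^U$ on $\mathcal G_\lambda\cap\Omega_U$. It has the following properties.

(a) It is stationary on $U$, and $a_j(\beta_\lambda^U)\ge\lambda$ on its support. For $\gamma\in\Omega_U$ with $\|\gamma-\beta_\lambda^U\|_0\le m$,
$$\phi_\lambda(\gamma)-\phi_\lambda(\beta_\lambda^U)\ge D(\gamma,\beta_\lambda^U)/\chi\ge\tfrac\mu2\|\gamma-\beta_\lambda^U\|^2. \tag{5.4}$$

(b) For $\beta\in\mathcal G_\lambda\cap\Omega_U$, the point $\widetilde\beta=\operatorname{Solve}(U,\lambda,\beta)$ lies in $\mathcal G_\lambda$ and satisfies
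$$\phi_\lambda(\widetilde\beta)-\phi_\lambda(\beta^U_\lambda)\le\frac{\mu\epsilon_0^2\lambda^2}{2\rho_+^2},\qquad\rho_+\|\widetilde\beta-\beta_\lambda^U\|\le\epsilon_0\lambda.$$

(c) The point $\widehat\beta_\lambda:=\beta_\lambda^{[d]}$ is the only exact local solution with at most $m/2$ nonzero entries outside $S$.

*Proof.* The set $\mathcal G_\lambda\cap\Omega_U$ is compact. By Lemma 5.1(c), any minimizer is a fixed point of $\mathcal T^U_\lambda$. Now (3.1) and (5.1) give (5.4), and hence uniqueness. At a fixed point $\beta=\vartheta z$ with $\beta_j\ne0$, we have $|\beta_j|\le|z_j|\le|\beta_j|+(a_j(\beta)-\lambda)/\rho_+$. This proves (a).

For (b), let $g=\phi_\lambda(\beta)-\phi_\lambda(\beta_\lambda^U)$. Evaluate (3.2) at $\gamma=\beta+\alpha(\beta_\lambda^U-\beta)$ with $\alpha=1/(2\kappa)$. Since $\widetilde{\mathcal L}_\lambda$ is convex on this segment, (5.4) shows that the gap after one step is at most

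$$(1-\alpha+\kappa\alpha^2)g=\Big(1-\frac1{4\kappa}\Big)g.$$

The initial gap is at most $2\lambda^2s/\mu$, so (b) follows from the number of steps and (5.4).

For (c), the set $[d]$ is admissible because $\beta^*\in\mathcal G_\lambda$. Another such solution would differ from $\widehat\beta_\lambda$ in at most $81\kappa s+m/2\le m$ entries. By (3.1) and (5.1), each of the two would have a strictly smaller objective value than the other. ∎

### 5.2. Growing working sets

**Lemma 5.3.** Let $U_0\subseteq U_1\subseteq\cdots$ be random sets, with $U_0$ admissible at $\lambda$. Suppose that, given the past, each $j\notin U_k$ with $|\nabla_j\mathcal L(\beta_\lambda^{U_k})|>\lambda$ belongs to $U_{k+1}$ with probability at least $1/8$. Then $g_k=\phi_\lambda(\beta_\lambda^{U_k})-\phi_\lambda(\widehat\beta_\lambda)$ is nonnegative and nonincreasing, and

$$\mathbb E g_{\ell J}\le2^{1-\ell}\lambda^2s/\mu\qquad(\ell=0,1,\dots).$$

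*Proof.* The first two claims follow from the definition of $\beta_\lambda^U$. Write $\beta^k=\beta_\lambda^{U_k}$, $\widehat\beta=\widehat\beta_\lambda$, $T_k=U_{k+1}\setminus U_k$ and $v_j^k=(|\nabla_j\mathcal L(\beta^k)|-\lambda)_+$. By (5.1),

$$-g_k\ge\langle\nabla\widetilde{\mathcal L}_\lambda(\beta^k),\widehat\beta-\beta^k\rangle+\lambda\|\widehat\beta\|_1-\lambda\|\beta^k\|_1.$$

The coordinates in $U_k$ contribute a nonnegative amount, by (3.1) with $\gamma=\widehat\beta_{U_k}$. Hence $g_k\le\sum_{j\notin U_k}v_j^k|\widehat\beta_j|$, and therefore

$$\mathbb Eg_k\le8\,\mathbb E\big[\|v^k_{T_k}\|\,\|\widehat\beta_{T_k}\|\big]. \tag{5.5}$$

Now write $\mathcal T_\lambda^{U_{k+1}}(\beta^k)=\vartheta z$. For $j\in T_k$ we have $|z_j|=v_j^k/\rho_+$. We claim that $\vartheta\ge1/4$. Indeed, $z$ has at most $81\kappa s$ nonzero entries, and

$$|z_j|\le2|\beta_j^k|+|\nabla_j\mathcal L(\beta^k)-\nabla_j\mathcal L(\beta^*)|/\rho_+.$$

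So (5.2) gives $\|z\|\le2\|\beta^k\|+\|\beta^k-\beta^*\|\le4R$. Lemma 5.1(c) now yields

$$\|v^k_{T_k}\|^2\le32\rho_+(g_k-g_{k+1}). \tag{5.6}$$

The sets $T_l$, $l\ge k$, are disjoint and lie outside $U_k$. By (5.4),

$$\sum_{l\ge k}\|\widehat\beta_{T_l}\|^2\le\|\widehat\beta-\beta^k\|^2\le2g_k/\mu.$$

Sum (5.5), apply the Cauchy–Schwarz inequality, and telescope (5.6). This gives

$$J\,\mathbb Eg_{k+J}\le\sum_{l=k}^{k+J-1}\mathbb Eg_l\le8\,\mathbb E\sqrt{32\rho_+g_k\cdot2g_k/\mu}=64\sqrt\kappa\,\mathbb Eg_k.$$

The result follows from $J\ge128\sqrt\kappa$ and $g_0\le2\lambda^2s/\mu$. ∎

We apply this first to Phase I, and claim that for every stage

$$\phi_{\lambda_t}(\bar\beta_t)\le\phi_{\lambda_t}(\widehat\beta_{\lambda_t})+\theta\lambda_t^2s/\mu,\qquad\bar\beta_t\in\mathcal G_\lambda\ \text{ for all }\lambda\in I_t. \tag{5.7}$$

Since $\phi_{\lambda_t}(\widehat\beta_{\lambda_t})\le\phi_{\lambda_t}(\beta^*)$, Lemma 5.1(d) reduces the claim to the first inequality together with $\bar\beta_t\in\mathcal G_{\lambda_t}$. For $t=0$, the zero vector is stationary, so $\bar\beta_0=\widehat\beta_{\lambda_0}$. If (5.7) holds for $t-1$, then the set in Step 1 is admissible at $\lambda_t$. By Lemma 5.2(b) and (5.2), Step 2 adds every $j$ with $|\nabla_j\mathcal L(\beta^U_{\lambda_t})|>\lambda_t$. By Lemma 5.3, the gap after $K_1$ rounds is at most $\theta\lambda_t^2s/(2\mu)$. Step 3 stays in $\mathcal G_{\lambda_t}$ and loses at most the same amount. This proves (5.7).

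### 5.3. The energy of the path and the random probe

Fix $U\supseteq W_t$. By (5.7), $U$ is admissible throughout $I_t$. Write $\beta_{t,-1}=\bar\beta_t$ and $\beta_{t,i}=\beta^U_{\lambda_{t,i}}$, and define

$$E_t=\frac{\rho_+}{\lambda_t^2}\sum_{i=0}^Gc_i^2D(\beta_{t,i-1},\beta_{t,i}),\qquad A_t(U)=\Big\{j\in[d]:\max_{0\le i\le G}a_j(\beta_{t,i})\ge\tfrac34\lambda_t\Big\}.$$

**Lemma 5.4.** We have $E_t\le\bar s/200$ and $|A_t(U)|\le92\bar s$. Moreover, for every $\lambda\in I_t$ there is an $i\in\{0,\dots,G\}$ with $\rho_+\|\beta_\lambda^U-\beta_{t,i}\|\le\lambda_t/100$.

*Proof.* Take $\lambda'=\lambda-\Delta<\lambda$ in $I_t$. Let $\beta=\beta_\lambda^U$, $\beta'=\beta_{\lambda'}^U$ and $w=\nabla\mathcal Q_\lambda(\beta)-\nabla\mathcal Q_{\lambda'}(\beta)$. Adding the two stationarity conditions gives

$$\widetilde D_{\lambda'}(\beta,\beta')+\widetilde D_{\lambda'}(\beta',\beta)\le\Delta(\|\beta'\|_1-\|\beta\|_1)+\langle w,\beta'-\beta\rangle. \tag{5.8}$$

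By (2.1), $\|w\|^2\le81\kappa s\Delta^2$. So (5.1) and (5.8) imply $\mu\|\beta'-\beta\|\le(\sqrt{161}+9)\Delta\sqrt{\kappa s}$. For $\Delta\le\theta\lambda_t/G$ this gives $\rho_+\|\beta'-\beta\|\le22\theta\lambda_t$, which proves the last claim.

For a scale family, (2.1), (2.2) and Lemma 5.1(a) give the sharper bound

$$\|w\|^2\le\Delta^2\sum_j\min\{1,\zeta|\beta_j|/\lambda\}\le\Delta^2s(1+2\zeta/\mu)\le2\chi s\Delta^2.$$

So in all cases $\kappa\|w\|^2\le81\chi\bar s\Delta^2$. The left side of (5.8) is at least $D(\beta,\beta')/\chi+\frac\mu2\|\beta'-\beta\|^2$. Therefore

$$D(\beta,\beta')/\chi\le\Delta(\|\beta'\|_1-\|\beta\|_1)+\|w\|^2/(2\mu).$$

Sum this over consecutive grid points. The $\ell_1$ norms telescope to at most $10\lambda_ts/\mu$, and $G\Delta\le\theta\lambda_t$. Hence the terms $i\ge1$ of $E_t$ total at most

$$10\chi\theta\kappa s+41\chi^2\theta^2\bar s\le11\chi\theta\bar s.$$

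By (5.4) and (5.7), the term $i=0$ is at most $\chi\theta\kappa s$. Thus $E_t\le12\bar s/2500\le\bar s/200$.

Finally, let $b_j=\sum_{i=1}^G|a_j(\beta_{t,i})-a_j(\beta_{t,i-1})|$. Note that $\zeta^2\|\beta'-\beta\|^2\le2\rho_+D(\beta,\beta')$. For $|T|\le100\bar s$, the Cauchy–Schwarz inequality and (5.2) therefore give

$$\sum_{j\in T}b_j^2\le8\rho_+G\sum_{i=1}^GD(\beta_{t,i-1},\beta_{t,i})\le\lambda_t^2\bar s/25.$$

So at most $3\bar s$ indices have $b_j\ge\lambda_t/8$. Every other member of $A_t(U)\setminus S$ satisfies $|\nabla_j\mathcal L(\beta_{t,0})|\ge\lambda_t/2$ or $\zeta|(\beta_{t,0})_j|\ge\lambda_t/8$. By Lemma 5.1, these conditions account for at most $72\kappa s$ and $16\kappa s$ indices respectively. Including $S$, the total is at most $92\bar s$. ∎

**Lemma 5.5.** In any round of Step 5, given the past, each $j\in\bigcup_{t\in\mathcal B}A_t(U)\setminus U$ is added to $U$ with probability at least $1/8$.

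*Proof.* We may assume $M<d$. Let $Z$ be the sum (3.3) with $\beta_{t,i}$ in place of $\widetilde\beta_{t,i}$. By Lemma 5.2(b) and (5.2),

$$\|\widetilde Z-Z\|_\infty\le2B(G+1)\sqrt G\,\epsilon_0\le4\theta\le1/48.$$

*The entry $Z_j$ is often large.* Let $j\in A_t(U)\setminus U$. Then $|\nabla_j\mathcal L(\beta_{t,i})|\ge3\lambda_t/4$ for some $i$. Also $|\nabla_j\mathcal L(\bar\beta_t)|<\lambda_t/2$, because $j\notin W_t$. So the absolute increments of $\nabla_j\mathcal L$ along $\beta_{t,-1},\dots,\beta_{t,G}$ sum to at least $\lambda_t/4$. Since $\sum_ic_i^{-2}=2$, the Cauchy–Schwarz inequality gives $\mathbb EZ_j^2\ge1/32$. A Rademacher sum satisfies $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$, so the Paley–Zygmund inequality yields

$$\mathbb P(|Z_j|\ge1/12)\ge\mathbb P(Z_j^2\ge\tfrac14\mathbb EZ_j^2)\ge3/16. \tag{5.9}$$

*Few entries are large.* We show that

$$\mathbb E\max_{|T|=M}\|Z_T\|^2\le2\sum_{t\in\mathcal B}E_t\le B\bar s/100. \tag{5.10}$$

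For quadratic loss, $Z=Hv$, where $v$ is the corresponding signed sum of the vectors $\beta_{t,i}-\beta_{t,i-1}$. By Lemma 5.2(a), $v$ is supported in $\bigcup_{t\in\mathcal B}(A_t(U)\cup\operatorname{supp}\bar\beta_t)$. Hence $|\operatorname{supp}v\cup T|\le(92+81+101)B\bar s\le m$. On these coordinates $0\preceq H\preceq\rho_+I$, so $\|Z_T\|^2\le\rho_+v^THv$ for every $T$. The right side has expectation $2\sum_tE_t$.

For logistic loss, write $\nabla\mathcal L(\beta)=X^Tr(\beta)/n$, where $r$ is the residual vector. Then $Z=X^Tu/n$, where $u$ is the signed sum of the residual increments. Since $\nabla^2\mathcal L(0)=X^TX/(4n)$, we have $\|Z_T\|^2\le4\rho_+\|u\|^2/n$ for every $T$. The function $\log(1+e^x)$ is convex with second derivative at most $1/4$, so $\|r(\gamma)-r(\beta)\|^2/n\le D(\gamma,\beta)/2$. Taking expectations gives (5.10) again.

*Conclusion.* If $|Z_j|\ge1/12$ and $j$ is not selected, then $M$ entries of $Z$ have absolute value at least $1/24$. By (5.10) and Markov's inequality, this has probability at most $576B\bar s/(100M)<1/16$. Subtracting from (5.9) proves the lemma. ∎

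### 5.4. Proofs of Theorem 4.3 and Proposition 4.6

*Size and cost.* The scores of $\widetilde\beta_{t,i}$ and $\beta_{t,i}$ differ by at most $2\epsilon_0\lambda_t$. So $V_t\subseteq A_t(U)$, and $|V_t|\le92\bar s$.

The number of passes is at most $N(K_1+1)+\lceil N/B\rceil(K_2+K_3)$, and $\lceil N/B\rceil\le1+560N\bar s/m$. This gives (4.1).

A round adds at most $72\kappa s$ variables in Phase I and at most $M$ in Phase II. So the working sets contain $\widetilde O(\sqrt\kappa N\bar s)$ variables in all. There are $\widetilde O(\sqrt\kappa NG)$ calls to Solve. Each takes $\widetilde O(\kappa)$ steps, and a step costs $O(n|U|)$ operations, or $O(|U|^2)$ when $H$ is given. This proves part 1.

*Exactness.* Let $\Sigma_t=\bigcup_{\lambda\in I_t}\operatorname{supp}\widehat\beta_\lambda$. Apply Lemmas 5.2(a) and 5.4 with $U=[d]$. For each $j\in\Sigma_t$ they give an $i$ with

$$a_j(\widehat\beta_{\lambda_{t,i}})\ge(1-\theta-0.02)\lambda_t\ge0.97\lambda_t. \tag{5.11}$$

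In particular $\Sigma_t\subseteq A_t([d])$, so $|\Sigma_t|\le92\bar s$.

By Lemma 5.5, the hypothesis of Lemma 5.3 holds in Phase II at every grid point. After $K_2$ rounds, the gap at $\lambda_{t,i}$ exceeds $\mu\lambda_t^2/(800\rho_+^2)$ with probability at most $1600\kappa^2s\,2^{-K_2/J}$. There are at most $2NG$ pairs $(t,i)$, and the gaps never increase. So by (5.4), with probability at least $1-\delta/2$,

$$\rho_+\|\beta^U_{\lambda_{t,i}}-\widehat\beta_{\lambda_{t,i}}\|\le\lambda_t/20$$

for all $t$ and $i$, from round $K_2$ onwards.

On this event, (5.11) shows that every $j\in\Sigma_t$ has $\max_{0\le i\le G}a_j(\beta_{t,i})\ge0.87\lambda_t$ from then on. By Lemma 5.5, the probability that some such $j$ is still outside $U$ after $K_3$ more rounds is at most $92N\bar s(7/8)^{K_3}\le\delta/2$. Otherwise all these indices pass the test in Step 6, and $\Sigma_t\subseteq V_t$ for every $t$.

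Since $|V_t|\le m$, the function $\phi_\lambda$ is $\mu$-strongly convex on $\Omega_{V_t}$. The point $\widehat\beta_\lambda$ lies in this set and is stationary there. This proves (4.2).

*Precision.* Write $V=V_t$. For $\beta,\gamma\in\Omega_V$ we have

$$(\nabla\widetilde{\mathcal L}_\lambda(\gamma)-\nabla\widetilde{\mathcal L}_\lambda(\beta))_V=\bar H(\gamma-\beta),\qquad0\preceq\bar H\preceq\rho_+I. \tag{5.12}$$

Here $\bar H$ is the averaged Hessian of $\mathcal L$ on $V$ plus a diagonal matrix of difference quotients of $q'_\lambda$.

We use an accelerated proximal-gradient method with feasible query points (Tseng, 2010). For a convex composite problem whose smooth part has a $\rho_+$-Lipschitz gradient, its gap after $i$ steps is at most $C\rho_+r_0^2/i^2$, where $r_0$ is the initial distance to the minimizer. By strong convexity, restarting every $O(\sqrt\kappa)$ steps halves that distance. Start at $(\bar\beta_t)_V$, which is within $6\lambda\sqrt s/\mu$ of $\widehat\beta_\lambda$. In the stated number of steps we reach $\gamma$ with $\|\gamma-\widehat\beta_\lambda\|\le\epsilon/(2\rho_+)$.

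Put $\widetilde\beta=\mathcal T_\lambda^V(\gamma)$. By (5.12) this map is nonexpansive, so $\widetilde\beta$ obeys the same distance bound. Optimality in (3.2) supplies a subgradient $\xi_V$ and an outward normal $\tau\widetilde\beta$ to $\Omega$, possibly zero, such that

$$\|(\nabla\widetilde{\mathcal L}_\lambda(\widetilde\beta))_V+\lambda\xi_V+\tau\widetilde\beta\|\le\rho_+\|\widetilde\beta-\gamma\|\le\epsilon.$$

For $j\notin V$, stationarity of $\widehat\beta_\lambda$ and (5.2) give $|\nabla_j\mathcal L(\widetilde\beta)|\le\lambda+\epsilon$. So $\xi_V$ extends to a subgradient $\xi$ with $\|\nabla\widetilde{\mathcal L}_\lambda(\widetilde\beta)+\lambda\xi+\tau\widetilde\beta\|_\infty\le\epsilon$. Hence $\omega_\lambda(\widetilde\beta)\le\epsilon$. ∎

*Proof of Proposition 4.6.* Let $h=\widehat\beta_\lambda-\beta^*$. Combining (3.1) at $\gamma=\beta^*$ with (5.1) and (5.3) gives

$$\mu\|h\|^2\le-\sum_{j\in S}\{\nabla_j\mathcal L(\beta^*)+p'_\lambda(\beta_j^*)\}h_j.$$

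Split the sum over $S_1$ and $S\setminus S_1$ and apply the Cauchy–Schwarz inequality. For the second claim, the left side of (3.1) at $\widehat\beta_{\rm O}$ is at least $\langle\nabla\mathcal L(\widehat\beta_{\rm O}),\gamma_S-\widehat\beta_{\rm O}\rangle\ge0$. So Lemma 5.2(c) applies. ∎

### 5.5. Proof of Theorem 4.4

We hide a chain of correlated columns among independent ones, in such a way that each pass reveals at most one more link.

*The instance.* Put $\alpha=1-4/\sqrt\kappa\ge1/2$, $b=\lceil s/2\rceil$ and $K=\lceil\frac1{32}\sqrt\kappa\log(rs)\rceil$. Then $b+K\le s$. Let $f_1,\dots,f_b,e_1,\dots,e_{K+1}$ be independent $N(0,I_n)$ vectors, and let $\tau>0$ be small. The columns of $X$ are the following, in uniformly random order:

- the bulk columns $f_i-\alpha e_1/\sqrt b$, for $i\le b$;
- the chain columns $x_l=e_l-\alpha e_{l+1}$ for $l<K$, and $x_K=e_K-\tau e_{K+1}$;
- $d-b-K$ independent $N(0,I_n)$ decoys.

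Set $y=b^{-1/2}\sum_if_i$ and $\lambda_{\rm tgt}=2/(r\sqrt b)$. Let $\beta^*$ equal $b^{-1/2}$ on the bulk, $\alpha^l$ on $x_l$, and zero on the decoys.

*The column $x_K$ is active.* First consider the population problem with $\tau=0$. In it, $\nabla\mathcal L(\beta^*)=0$ and $\lambda_0=b^{-1/2}$. The Hessian is $H=A^TA$ with $A=I-\alpha\Gamma$. Here $\Gamma$ sends each bulk basis vector to $b^{-1/2}$ times the first chain basis vector, shifts the chain by one place, and annihilates the last chain vector and the decoys. Since $\|\Gamma\|\le1$, the spectrum of $H$ lies in $[16/\kappa,4)$.

The matrix $A^{-1}$ has nonnegative entries. The entries of $A^{-T}\mathbf 1$ are at most $1/(1-\alpha)$ on the chain, and at most $1+1/((1-\alpha)\sqrt b)\le2$ on the bulk. The row of $A^{-1}$ indexed by $x_K$ equals $\alpha^{K-l}$ at $x_l$, $\alpha^K/\sqrt b$ on the bulk, and zero elsewhere. So the corresponding row $h_K$ of $H^{-1}$ has $\|h_K\|_1\le2\sqrt b\,\alpha^K+\kappa/16$.

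Since $\alpha\ge e^{-8/\sqrt\kappa}$, we have $\alpha^K\ge\frac12(rs)^{-1/4}$. Using $\kappa\le(rs)^{1/4}$ and $r\ge8$, we get

$$\tfrac98\lambda_{\rm tgt}\|h_K\|_1\le\tfrac98\Big(\frac12+\frac{\sqrt2}4\Big)\alpha^K<\alpha^K. \tag{5.13}$$

This inequality, the bounds in both assumptions, and $\lambda_0/\lambda_{\rm tgt}\le r$ all hold strictly. Fix $\tau>0$ small enough that they still do. This choice does not depend on $d$. For each $d$, take $n\ge K$ so large that they hold for the sample problem with probability at least $1/2$.

On that event, $\widehat\beta_{\lambda_{\rm tgt}}-\beta^*=H^{-1}\{\nabla\mathcal L(\widehat\beta_{\lambda_{\rm tgt}})-\nabla\mathcal L(\beta^*)\}$, and the vector in braces has sup norm at most $9\lambda_{\rm tgt}/8$. By (5.13), the coefficient of $x_K$ is nonzero.

*The column $x_K$ is hard to find.* We may assume that the query vectors $u_1,u_2,\dots$ are orthonormal. Call a read of $x_l$ *premature* if fewer than $l$ passes precede it. Let $F_l$ be the event that the first premature read is of $x_l$.

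Fix $l$. Stop the algorithm when it requests a premature read or its $l$th pass. The stopped run determines whether $F_l$ occurs. Let $\mathcal C$ consist of the algorithm's random seed, the column order, the decoys, the $f_i$, and $e_1,\dots,e_l$. The stopped run is a function of $\mathcal C$ and the vectors $\xi_i=(\langle u_i,x_k\rangle)_{l\le k\le K}$ from the at most $l-1$ answered passes.

Let $\mathbb P$ be the true law. Let $\mathbb P'$ be the law when $x_l,\dots,x_K$ are replaced by fresh decoys. By exchangeability of the decoys, $\mathbb P'(F_l)\le\sqrt d/(d-s)$.

Condition on $\mathcal C$ and the earlier answers. Under $\mathbb P'$, the vector $\xi_i$ is standard normal. Under $\mathbb P$, it is normal with mean $(\langle u_i,e_l\rangle,0,\dots,0)$ and a nonsingular covariance depending only on $\alpha,\tau,K,l$.

When an answered query $u_i$ is chosen, no chain column beyond $x_{l-2}$ has been read. So $u_i$ depends on $e_l,\dots,e_{K+1}$ only through their inner products with the earlier queries. It follows that $\langle u_i,e_l\rangle$ is standard normal under $\mathbb P$. By the chain rule, the Kullback–Leibler divergence of the law of $(\mathcal C,(\xi_i))$ under $\mathbb P$ from its law under $\mathbb P'$ is at most a constant $C_1$ that does not depend on $n$, $d$ or the algorithm. The data processing inequality gives

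$$\mathbb P(F_l)\le\frac{C_1+\log2}{\log\{(d-s)/\sqrt d\}}.$$

For large $d$, therefore, $\sum_{l\le K}\mathbb P(F_l)\le1/20$. An algorithm with fewer than $K$ passes can read $x_K$ only prematurely. Conditioning the instance on the event of probability at least $1/2$ above completes the proof. ∎

### 5.6. Proof of Theorem 4.5

Take $n=d$, $X=\sqrt nI$ and $y=X\beta^*$, where $\beta_i^*=1+i/s$ for $i\le s$ and $\beta_i^*=0$ otherwise. For $\lambda\in[1,2]$ we have $(\widehat\beta_\lambda)_i=c(\beta_i^*-\lambda)_+$, where $c=1$ for $\ell_1$ and SCAD, and $c=8/7$ for MCP.

Suppose the algorithm makes $k<s^{1/3}/64-1$ passes on this instance. Let $E\subseteq\mathbb R^s$ be spanned by $\beta^*$ and the restrictions of the queries to the first $s$ coordinates. Then $\dim E\le k+1$. Put $h=1/(4(k+1))$, so that $h^3s>4096$.

For the $2(k+1)$ values $\ell=1+h,1+3h,\dots,2-h$, form the second differences

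$$v_\ell=\widehat\beta_{\ell-h}-2\widehat\beta_\ell+\widehat\beta_{\ell+h},\qquad (v_\ell)_i=c(h-|\beta_i^*-\ell|)_+.$$

These vectors have disjoint supports, and $\|v_\ell\|^2\ge\lfloor hs\rfloor h^2/4\ge h^3s/8$. At least one of them keeps half its squared norm after projection onto $E^\perp$. So there is a unit vector $w\in\mathbb R^s$, orthogonal to $E$, with $\langle w,v_\ell\rangle\ge\sqrt{h^3s}/4>16$. It follows that $|\langle w,\widehat\beta_\lambda\rangle|>4$ for some $\lambda\in[1,2]$.

Choose an unread column $j>s$ and add $\sqrt n\,w/2$ to it. The singular values of $X/\sqrt n$ now lie in $[1/2,3/2]$, and we still have $y=X\beta^*$ and $\lambda_0=2$. So the new instance satisfies the assumptions. All answers given to the algorithm are unchanged, so it again leaves column $j$ unread.

If the new solution at $\lambda$ vanished at $j$, it would equal the old solution by strong convexity. But at that point the new loss has $|\nabla_j\mathcal L|=|\langle w,\widehat\beta_\lambda\rangle|/2>2\ge\lambda$, which contradicts stationarity. So the algorithm misses a variable on the path. ∎

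## 6. Discussion

Warm starts along a geometric sequence, and the argument that keeps proximal iterates sparse, come from Xiao and Zhang (2013) and WLZ. Lemma 5.1 adapts their proofs. A sparsity level linear in $\kappa$ was obtained for the Lasso by Xiao and Zhang, and for cardinality-constrained problems by Axiotis and Sviridenko (2022). Lin, Mirrokni and Woodruff (2026) give a conditional hardness result for improving this dependence in sparse least squares. The rates in Proposition 4.6 are those of WLZ. For least squares, Feng and Zhang (2019) obtain such rates under a restricted eigenvalue condition.

Screening rules also reduce (1.1) to fewer variables (Tibshirani et al., 2012; Fercoq, Gramfort and Salmon, 2015), and Larsson (2021) screens for a range of $\lambda$ at once. We know of no earlier bound that is logarithmic in $s$ on the number of passes needed to identify the supports over a whole interval. The probe (3.3) applies the random-sign sketch of Alon, Matias and Szegedy (1999) to increments along the path. The use of disjoint sets in Lemma 5.3 is modeled on the use of orthogonal gradients in conjugate-gradient-type methods (Nemirovski and Yudin, 1983).

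The results have several limitations.

- Algorithm 1 takes $s$, $m$ and $\rho_\pm$ as inputs, whereas WLZ use a line search. We have not optimized the numerical constants.
- For scale families and dense $X$, our bound on the remaining arithmetic is below the cost of the passes only when $d\gtrsim\kappa^4s^{3/2}N$, up to logarithms.
- The path is represented by the programs (4.2). When it is piecewise linear, its knots can be traced from them without further passes, but we do not bound the number of knots.
- Theorem 4.4 concerns dimension-free bounds and takes $d$ and $n$ very large. When $m\ll N\bar s$, a logarithmic factor separates it from (4.1).

## 7. Conclusion

Under assumptions implied by those of WLZ, logarithmically many passes determine the exact sparse local solution at every regularization parameter in $[\lambda_{\rm tgt},\lambda_0]$. The pass count does not depend on the precision and grows as $\sqrt\kappa$ up to logarithms. When $m\ge N\bar s$, it is optimal in the range of Theorem 4.4. No deterministic method can achieve a logarithmic count.
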